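# Rounding the Residual Capacity Relaxation of the Metric Plant Location Problem without Extra Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

Leung and Magnanti introduced the residual capacity inequalities for the plant location problem in which all plants have the same capacity. We ask whether a fractional solution that satisfies these inequalities can be rounded without increasing its plant variables at all.

We treat metric transportation costs and divisible demands that must be met in full. Every such fractional solution yields a random feasible solution that opens each plant with exactly the prescribed probability, and always opens the prescribed number of plants, rounded up or down. The expected transportation cost grows by a factor $O(\beta)$, where $\beta$ is the decomposition parameter of the plant sites. Hence, with a limit on the number of plants, the integrality gap is bounded on planar graphs, on graphs excluding a fixed minor, and in fixed doubling dimension. Neither the limit nor the capacities are violated. The worst-case gap is $\Theta(\sqrt m)$ in $m$-dimensional Euclidean space and $\Theta(\log N)$ for $N$ arbitrary sites.

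The main tool is a flow–cut theorem for flows that are conserved only modulo one. The proof is existential, and its absolute constant is very large.

## 1 Introduction

In the capacitated plant location problem, we choose plants to open and assign customer demand to them, with no plant supplying more than $K$ units. The standard LP-relaxation can be arbitrarily weak, since it serves $K+1$ units at one place with $1+1/K$ plants. Leung and Magnanti [1986] removed this defect with their *residual capacity inequalities*, one for each set of customers and each set of plants, and determined when these define facets.

A facet proof does not say how close the whole family comes to the convex hull. We ask whether the plant variables of the strengthened relaxation can be taken at face value. Suppose that $(x,y)$ satisfies all the residual capacity inequalities. Does the convex hull contain a point with the *same* plant vector $y$ and a comparable transportation cost?

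Rounding arguments for capacitated problems usually avoid this question by opening more plants than $y$ prescribes, or by enlarging the plants. Neither is possible when the number of plants and their capacity are both fixed, as in the capacitated $k$-median problem. If total demand is $kK$, every open plant must be exactly full. A surplus in one region must then be matched with a deficit elsewhere, at every scale of distance.

We show that $y$ can be kept. The price is that of one random partition of the sites into clusters of bounded diameter, however many scales the instance has.

Section Two reviews earlier work and the sources of our techniques.

Section Three states the model and the main theorem, and turns the residual capacity inequalities into a condition on cuts.

Section Four proves the theorem on flows modulo one, which covers the case of plants without idle capacity.

Section Five accounts for idle capacity and completes the proof.

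Section Six gives matching lower bounds, and Section Seven lists some open questions.

## 2 Literature Review

### 2.1 Plant location

Aardal, Pochet and Wolsey [1995] continued the polyhedral study begun by Leung and Magnanti with the flow cover, effective capacity and submodular inequalities. Kolliopoulos and Moysoglou [2014] showed that these families leave an unbounded integrality gap, even with equal capacities and all sites on a line. With equal capacities, the flow covers that they consider are residual capacity inequalities whose plant set is just large enough for the customers. Leung and Magnanti allow larger plant sets, and we use this freedom. Without a limit on the number of plants, An, Singh and Svensson [2017] obtained a constant gap for a different relaxation, based on multicommodity flows.

The closest work is that of Li [2017] on the $k$-median problem with equal capacities. His *rectangle* constraints amount to the residual capacity inequalities for unit demands. He rounded them at a loss of $\exp(O(1/\epsilon^2))$ by opening $\lceil(1+\epsilon)k\rceil$ plants, and gave an expander example with a logarithmic gap when only $k$ are opened. Dai and Li [2026] and Cheng, Mo and Ding [2026] give more recent constant-factor results, which also exceed $k$ or the capacities.

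Without such violations, tree embeddings give a logarithmic approximation (see Adamczyk et al. [2019]). Cohen-Addad [2020] gave a polynomial approximation scheme in the plane and a quasi-polynomial one in doubling metrics; these schemes do not bound the gap of a relaxation. Charikar and Li [2012] preserved the opening probabilities exactly for the *uncapacitated* $k$-median problem. We know of no earlier constant bound, even in the plane, on the gap of the residual capacity relaxation with a limit on the number of plants.

### 2.2 Sources of the techniques

Proposition 3 is a variant of Lemma 4.4 of Li [2017]. Random partitions whose scale varies from point to point, as in Proposition 4, are used by Lee and Naor [2005]. In Section Four, we bound a tree by moats, as in Goemans and Williamson [1995]. We merge touching clusters as in the ball constructions of Sandier [1998] and Jerrard [1999], and split sets so as to halve their boundary, as in Robertson and Seymour [1995]. The clustering in Appendix A follows ideas of Li [2017] and Charikar, Guha, Tardos and Shmoys [2002]. The main new ingredient is Theorem 5.

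## 3 The Residual Capacity Relaxation

### 3.1 Terminology

Let $\mathcal M$ be the set of customers, with positive integer demands $d_i$. Let $\mathcal N$ be a set of $N$ plants, each of integer capacity $K$. We write $y(J)=\sum_{j\in J}y_j$, and similarly for other vectors. The constraints are

$$\sum_{j\in\mathcal N}x_{ij}=1,\qquad \sum_{i\in\mathcal M}d_ix_{ij}\le Ky_j,\qquad 0\le x_{ij}\le y_j\le 1. \tag{1}$$

A solution of (1) is *feasible* if $y$ is integer. For nonempty $I\subseteq\mathcal M$, put $D=d(I)$ and $r=D-K(\lceil D/K\rceil-1)$. By the equations in (1), the residual capacity inequality for $I$ and $J\subseteq\mathcal N$ can be written

$$\sum_{i\in I}\sum_{j\notin J}d_ix_{ij}\ \ge\ r\left(\lceil D/K\rceil-y(J)\right). \tag{RC}$$

Let $\mathcal R$ be the polytope defined by (1) and all the inequalities (RC).

Customers and plants are located in a metric space with distance $c$, and several may share a location. The transportation cost is $C(x)=\sum_{i,j}d_ic_{ij}x_{ij}$. The closed ball of radius $t$ about $v$ is $B(v,t)$. A function $\phi$ is *Lipschitz* if $|\phi(u)-\phi(v)|\le c_{uv}$ for all $u,v$.

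A finite metric space is *$\beta$-decomposable*, where $\beta\ge1$, if for every $t>0$ it has a random partition into parts of diameter at most $t$ that separates each pair $u,v$ with probability at most $\beta c_{uv}/t$. Subspaces inherit this property. The following values are known.

| Space | $\beta$ | Source |
|---|---|---|
| Planar graph with edge lengths | $O(1)$ | Klein, Plotkin and Rao [1993] |
| Graph with no $K_h$ minor | $O(h)$ | Abraham et al. [2019] |
| Doubling dimension $m$ | $O(m)$ | Gupta, Krauthgamer and Lee [2003] |
| Euclidean space $\mathbf R^m$ | $O(\sqrt m)$ | Charikar et al. [1998] |
| Any $N$ points | $O(\log N)$ | Bartal [1996] |

Throughout, $O(\cdot)$ hides absolute constants only.

### 3.2 The main theorem

**Theorem 1** *There is an absolute constant $\gamma$ with the following property. If the plant sites are $\beta$-decomposable and $(x,y)\in\mathcal R$, then there is a random feasible solution $(X,Y)$ such that*

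*(i) $\mathbb E\,Y_j=y_j$ for every plant $j$;*

*(ii) $\lfloor y(\mathcal N)\rfloor\le Y(\mathcal N)\le\lceil y(\mathcal N)\rceil$ always;*

*(iii) $\mathbb E\,C(X)\le\gamma\beta\,C(x)$.*

Thus $(\mathbb E X,y)$ is the point asked for in the introduction. Choosing an outcome whose cost is at most the average gives the following consequence.

**Corollary 2** *Let the plant sites be $\beta$-decomposable, let $f\ge0$ be a vector of opening costs, and add the constraint $y(\mathcal N)\le k$, or $y(\mathcal N)=k$, for an integer $k$. Every $(x,y)\in\mathcal R$ satisfying this constraint yields a feasible solution that satisfies it and costs at most $fy+\gamma\beta C(x)$. In particular, the integrality gap is $O(\beta)$.*

If all demands equal one, the integrality of transportation problems lets us also serve each customer from a single plant.

### 3.3 What the residual capacity inequalities say about cuts

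We call a pair of distinct points of a finite metric space $V$ a *link*. Given link capacities $a_e\ge0$, let $a(S,T)$ be the total capacity between disjoint sets $S$ and $T$, and put

$$\operatorname{cut}(S)=a(S,V\setminus S),\qquad \ell(S)=\sum_{e\subseteq S}a_ec_e .$$

Fix $(x,y)\in\mathcal R$. The *load* of plant $j$ is $w_j=\sum_id_ix_{ij}/K\le y_j$. Let $\nu(i)$ be a plant nearest to customer $i$. We define capacities on $V=\mathcal N$ by letting every $i$ and every $j\ne\nu(i)$ contribute $d_ix_{ij}/K$ to the link $\{\nu(i),j\}$. This link has length at most $2c_{ij}$, so

$$K\,\ell(\mathcal N)\le 2C(x). \tag{2}$$

If $y(J)$ is rounded up or down without bias, the expected shortage of capacity in $J$ is

$$h(J)=\big(w(J)-\lfloor y(J)\rfloor\big)^+\,\big(\lceil y(J)\rceil-y(J)\big).$$

**Proposition 3** *For every $J\subseteq\mathcal N$, $h(J)\le\operatorname{cut}(J)$.*

**Proof.** We may assume that $q<w(J)\le y(J)<q+1$ for an integer $q$. Put $\eta=q+1-y(J)$, $I=\{i:\nu(i)\in J\}$ and $\theta=d(I)/K$. Let $Ks$ be the demand of $I$ served outside $J$, and let $Kt$ be the demand of other customers served in $J$. Then $\operatorname{cut}(J)=s+t$ and $w(J)=\theta-s+t$.

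We claim that $s\ge\eta(\theta-q)$. This is trivial if $\theta\le q$, and it is (RC) if $q<\theta\le q+1$. If $\theta>q+1$, then $s\ge\theta-y(J)=(\theta-q-1)+\eta\ge\eta(\theta-q)$. Therefore

$$h(J)=\eta\,(w(J)-q)\le\eta(\theta-q)+t\le s+t. \qquad ∎$$

We will twice need a partition whose scale varies with the location.

**Proposition 4** *Let $V$ be $\beta$-decomposable, with link capacities $a$, and let $R\ge0$ be Lipschitz. Then $V$ has a partition in which each part $P$ is a single point or satisfies $\operatorname{diam}P<R(v)$ for all $v\in P$, and*

$$\sum_{uv\text{ separated}}a_{uv}\max\{R(u),R(v)\}\le 8\beta\,\ell(V).$$

**Proof.** Points with $R(v)=0$ form their own parts. Draw $\alpha$ uniformly from $[1,2)$, and give every other point the level $i$ for which $\alpha2^i<R(v)\le\alpha2^{i+1}$. Then $R(v)/4<2^i<R(v)$. Split level $i$ by a random partition with diameter bound $2^i$.

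Consider a link $uv$ with $R(u)\le R(v)$. If $c_{uv}\ge R(v)/2$, it contributes at most $2a_{uv}c_{uv}$. Otherwise $R(u)>R(v)/2$. The levels differ only if some $\alpha2^i$ lies in $[R(u),R(v))$, which has probability at most $2c_{uv}/R(u)\le4c_{uv}/R(v)$. Within a level, the points are separated with probability at most $4\beta c_{uv}/R(v)$. So the bound holds in expectation, and hence for some outcome. ∎

## 4 Flows Modulo One

Let $\|t\|$ be the distance from $t$ to the nearest integer. When $w=y$, Proposition 3 gives $\|y(J)\|\le2\operatorname{cut}(J)$ for all $J$. Each cut can then carry enough flow to make its own side integer. This section shows that one inexpensive flow makes all coordinates integer together.

A *flow* $\xi$ assigns a real number to each link, under an arbitrary orientation. Its cost is $\sum_ec_e|\xi_e|$, and $\operatorname{out}(\xi)$ is its vector of net outflows. It *moves* $\zeta$ to $\zeta'$ if $\zeta-\operatorname{out}(\xi)-\zeta'$ is an integer vector. Successive moves can be added.

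Fix $\beta$. A *system* consists of a finite $\beta$-decomposable space $V$ with positive distances, link capacities $a$, outside capacities $o\in\mathbf R_+^V$, and a vector $\zeta\in\mathbf R^V$ such that

$$\|\zeta(S)\|\le\operatorname{cut}(S)+\beta\,o(S)\qquad\forall S\subseteq V. \tag{3}$$

Put

$$\partial(S)=\operatorname{cut}(S)+o(S),\qquad \Psi(S)=\ell(S)+\operatorname{diam}(S)\,\partial(S).$$

To *gather* $S$ at $z$ is to move the restriction of $\zeta$ to $S$ to the vector $\zeta(S)\mathbf 1_z$.

**Theorem 5** *There is an absolute constant $\kappa$ such that, in every system, $V$ can be gathered at any $z\in V$ at cost at most $\kappa\beta\,\Psi(V)$.*

Two operations produce new systems. We *restrict* to $W\subseteq V$ by adding $a(v,V\setminus W)$ to $o_v$ for each $v\in W$ and deleting the other points. This preserves (3), because $\beta\ge1$, and leaves $\partial$ and $\Psi$ unchanged on subsets of $W$. We *contract* $W$ to a point $z'\in W$ by transferring $\zeta(W)$, $o(W)$ and the links leaving $W$ to $z'$, and deleting the rest of $W$. Distances are not altered. This also preserves (3), and it increases $\ell(V)$ by at most $\operatorname{diam}(W)\operatorname{cut}(W)-\ell(W)$.

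### 4.1 Why irreducible systems suffice

A system is *irreducible* if

$$\ell(S)\le2\operatorname{diam}(S)\,\partial(S)\qquad\text{for all nonempty }S\subsetneq V. \tag{4}$$

**Proposition 6** *There is an absolute constant $\kappa_0$ such that every irreducible system with $|V|\ge2$ has a partition $\mathcal A$ into proper subsets, with points $z_Q\in Q$ for $Q\in\mathcal A$, satisfying the following conditions:*

*(i) $\sum_{Q\in\mathcal A}\Psi(Q)\le\Psi(V)/6$;*

*(ii) for every $z\in V$, the vector $\sum_Q\zeta(Q)\mathbf 1_{z_Q}$ can be moved to $\zeta(V)\mathbf 1_z$ at cost at most $\kappa_0\beta\,\Psi(V)$.*

**Proof of Theorem 5, given Proposition 6.** Put $\kappa=6\kappa_0$ and use induction on $|V|$. The case $|V|=1$ is trivial.

First consider an irreducible system on a set $W$ with $2\le|W|\le|V|$. Gather each part of $\mathcal A$ by the induction hypothesis, and then apply (ii). This gathers $W$ at any of its points at cost at most $\kappa\beta\Psi(W)/3$. In particular, we are done if the given system is irreducible.

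Otherwise, let $W\subsetneq V$ be a minimal set violating (4). Then $|W|\ge2$, the restriction to $W$ is irreducible, and $\Psi(W)\le\frac32\ell(W)$. Choose $z'\in W$, with $z'=z$ if $z\in W$. We can gather $W$ at $z'$ at cost at most $\kappa\beta\ell(W)/2$. Contracting $W$ to $z'$ decreases $\ell(V)$ by at least $\ell(W)/2$, preserves $o(V)$ and does not increase the diameter. By induction, the remaining cost is at most $\kappa\beta(\Psi(V)-\ell(W)/2)$. ∎

The rest of this section proves Proposition 6. Fix an irreducible system with $|V|\ge2$, diameter $\Delta$ and smallest distance $\delta$. Put

$$\Lambda_0=\frac1{960\beta},\qquad \lambda=2^{-80}\Lambda_0 .$$

### 4.2 Where can we afford a tree?

Modulo one, no edge of a tree needs to carry more than $1/2$. We therefore build a tree through the region in which the capacities pay for its length. Call the ball $B(v,\rho)$, with its specified centre and radius, *dense* if

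$$\sum_{e\text{ meets }B(v,\rho)}a_e\min\{c_e,\rho\}\ \ge\ \lambda\rho .$$

**Proposition 7** *There are a Lipschitz function $R:V\to(0,2\Delta]$ and a set $Z\subseteq V$ such that*

*(i) if $R(v)\ge\delta$, then $B(v,R(v)/2)$ is not dense;*

*(ii) every $v$ is within distance $2R(v)$ of $Z$;*

*(iii) $Z$ has a spanning tree of length $O(\Psi(V)/\lambda)$.*

**Proof.** Start a list with one ball of radius $\Delta$. Let $R(v)$ be the minimum of $c_{vp}+\rho$ over the listed balls $B(p,\rho)$. While some $v$ violates (i), add $B(v,R(v)/2)$ to the list, and call the ball that attained $R(v)$ its *parent*. Each addition halves $R(v)$, so the process stops, and (i) holds.

Scan the list by nondecreasing radius, with the initial ball last. Keep $B(p,\rho)$ unless the centre of a ball already kept is within $2\rho$ of $p$. Let $Z$ be the set of kept centres. Then (ii) holds, and the kept balls are disjoint. If the initial ball is kept, then $|Z|=1$ and we are done. Otherwise all kept balls are dense. A link meets at most two of them, so their radii $\rho_p$ satisfy

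$$\sum_{p\in Z}\rho_p\le2\ell(V)/\lambda. \tag{5}$$

*Claim: If $p\in Z$ and $\rho_p\le t\le\Delta$, then $B(p,t)$ contains disjoint dense balls whose radii are at most $t$ and sum to at least $t/24$.*

*Proof of Claim:* Follow parents from $B(p_0,\rho_0)=B(p,\rho_p)$, and put $\pi_i=c(p,p_i)$. By construction, $c(p_i,p_{i+1})+\rho_{i+1}=2\rho_i$. Let $n$ be the first index with $\pi_n+2\rho_n\ge t/2$. It exists because the initial ball qualifies. For $1\le i\le n$,

$$\pi_i+\rho_i\le\pi_{i-1}+2\rho_{i-1}<t/2 .$$

So balls $0,\dots,n$ lie in $B(p,t)$, and all are dense, since none is the initial ball. The interval $[\pi_i-2\rho_i,\pi_i+2\rho_i]$ contains $\pi_{i+1}$, so these intervals cover $[0,t/2]$. By the Vitali covering lemma, some disjoint subfamily has total length at least $t/6$. The corresponding balls are disjoint, which proves the claim.

For $t>0$, join two points of $Z$ if their distance is at most $2t$, and let $n(t)$ be the number of components. A minimum spanning tree has length $2\int_0^\infty(n(t)-1)\,dt$. We need only consider values of $t$ with $n(t)\ge2$, and these satisfy $t<\Delta/2$. By (5), components containing a point with $\rho_p>t$ contribute at most $2\ell(V)/\lambda$ to the integral.

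Let $Z'$ be any other component, and let $S$ be the set of points within distance $t$ of $Z'$. For fixed $t$, these sets $S$ are disjoint proper subsets of $V$. Take a maximal subset of $Z'$ with pairwise distances greater than $2t$, and let $q$ be its size. Since $Z'$ is connected, $\operatorname{diam}S\le6qt$. The claim, applied at these $q$ points, and (4) give

$$\lambda qt/24\ \le\ 2\ell(S)+t\operatorname{cut}(S)\ \le\ 25\,qt\,\partial(S).$$

Hence $\partial(S)\ge\lambda/600$.

If $u\in S$ and $v\notin S$, then $c(u,Z)\le t<c(u,Z)+c_{uv}$. Therefore

$$\int\sum_S\partial(S)\,dt\le2\ell(V)+\Delta\,o(V)\le2\Psi(V).$$

These components thus contribute at most $1200\,\Psi(V)/\lambda$, and (iii) follows. ∎

### 4.3 Atoms

Dense spots may remain at scales below $R$. We enclose them in small sets, which will form the partition $\mathcal A$.

A *clustering* is a partition of $V$ together with margins $s_v\ge0$. Define

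$$\operatorname{size}(Q)=\max_{u,v\in Q}\,(s_u+c_{uv}+s_v),$$

where $u=v$ is allowed. A link $uv$ has $\operatorname{gap}(uv)=0$ if it lies inside a part, and $\operatorname{gap}(uv)=(c_{uv}-s_u-s_v)^+$ otherwise. The clustering is *admissible* if each part $Q$ of positive size contains a *witness*, that is, a point $v$ with $R(v)\ge\delta$ and $\operatorname{size}(Q)\le R(v)/2$.

For $\Lambda>0$, let $F(\Lambda)$ be the minimum over admissible clusterings of

$$\sum_ea_e\operatorname{gap}(e)+\Lambda\sum_Q\operatorname{size}(Q). \tag{6}$$

The minimum is attained, by compactness. Choose a minimizer with the fewest parts, and let $\Sigma(\Lambda)$ be its total size. Singletons with zero margins show that $0\le F(\Lambda)\le\ell(V)$. Moreover, $F(\Lambda/2)\le F(\Lambda)-\Lambda\Sigma(\Lambda)/2$. Summing over $\Lambda=2^{-i}\Lambda_0$ for $0\le i\le71$, we find one of these values with

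$$\Lambda\,\Sigma(\Lambda)\le\ell(V)/36. \tag{7}$$

Fix this $\Lambda$ and its minimizer. We call its parts *atoms* and let $\mathcal A$ be the set of atoms.

**Proposition 8** *Let $Q$ be an atom.*

*(i) $\operatorname{size}(Q)\le R(u)/50$ for all $u\in Q$.*

*(ii) If $Q$ contains a point $v$ with $R(v)\ge\delta$, then $\operatorname{cut}(Q)\le2\Lambda$.*

**Proof.** (i) Suppose that $Q$ has positive size, with witness $v$. Replace $Q$ by singletons with zero margins. The gap of a link $e$ meeting $Q$ rises by at most $\min\{c_e,R(v)/2\}$, and $Q\subseteq B(v,R(v)/2)$. Optimality and Proposition 7(i) give $\Lambda\operatorname{size}(Q)\le\lambda R(v)/2$, so $\operatorname{size}(Q)\le R(v)/100$. Since $R(u)\ge R(v)-\operatorname{size}(Q)$, (i) follows.

(ii) Suppose that a link between two atoms had gap zero. By the triangle inequality, the size of their union would be at most the sum of their sizes. By (i), the witness of the larger atom would be a witness for the union. Merging them would not increase (6), contrary to our choice of the fewest parts. So every link leaving $Q$ has a positive gap.

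Now raise the margins in $Q$ by a small $\epsilon>0$, which is admissible by (i). The value of (6) changes by $\epsilon(2\Lambda-\operatorname{cut}(Q))$, and this must be nonnegative. ∎

Every atom has diameter at most $\Delta/25$, so it is a proper subset of $V$. Proposition 8(ii) applies to every atom of positive size. With (7), we obtain

$$\sum_Q\operatorname{diam}(Q)\operatorname{cut}(Q)\le\frac{\ell(V)}{18},\qquad \sum_Q\operatorname{diam}(Q)\,o(Q)\le\frac{\Delta\,o(V)}{25}. \tag{8}$$

By (4), $\Psi(Q)\le3\operatorname{diam}(Q)\partial(Q)$. Thus (8) proves Proposition 6(i).

### 4.4 When do nearest integers add up?

Contract each atom $Q$ to an arbitrary point $z_Q\in Q$. We mark the resulting system with bars, and identify its points with the atoms. By (8), $\bar\ell(\bar V)\le2\ell(V)$. Proposition 4, applied to $R/20$, partitions $\bar V$ into *pieces* $P$ such that $\operatorname{diam}P\le R(v)/20$ for $v\in P$, and

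$$\sum_P\sum_{v\in P}R(v)\,\bar a(v,\bar V\setminus P)=O(\beta)\,\ell(V). \tag{9}$$

**Proposition 9** *Let the points of a piece $P$ have nonnegative weights, not all zero. Then $P$ can be partitioned into classes, each either a single point or of at most half the total weight, so that the links between different classes have total capacity at most $1/24$.*

**Proof.** Assume that $|P|\ge2$. Then $R\ge20\delta$ on $P$, so every atom of $P$ has cut at most $2\Lambda$.

Among the subsets of $P$ with more than half the weight, choose one of smallest diameter $t$, and let $p$ be one of its points. If $t=0$, the classes $\{p\}$ and $P\setminus\{p\}$ suffice. Suppose that $t>0$, and put $\phi(Q)=\min_{v\in Q}(c_{pv}-s_v)$. The triangle inequality gives

$$c_{pu}+s_u\le\phi(Q)+\operatorname{size}(Q)\qquad\forall u\in Q. \tag{10}$$

Let $\mathcal H$ be the set of atoms of $P$ with $\phi(Q)\le2t$, and let $H$ be their union. Call the two largest atoms of $\mathcal H$, by size, *special* (the only atom, if $|\mathcal H|=1$). Let $\mathcal H'$ consist of the others.

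Merge $\mathcal H$ into one part and raise its margins by $t$. By (10), the new size is at most $6t$ plus the sizes of the special atoms. If $Q$ is the largest atom, this is at most $(6/20+2/50)R(z_Q)$, so the new clustering is admissible. Optimality in (6) therefore implies

$$\sum_{e\text{ meets }H}a_e\min\{\operatorname{gap}(e),t\}+\Lambda\sum_{Q\in\mathcal H'}\operatorname{size}(Q)\le6\Lambda t. \tag{11}$$

We form the classes at random. Each special atom is a class. Draw $\tau$ uniformly from $[t,2t]$, and put all other atoms of $P$ with $\phi(Q)>\tau$ into one class. This class misses the chosen subset, so it has less than half the weight. Split the remaining points of $P$ by a random partition with diameter bound $t/2$. By the choice of $t$, these classes have at most half the weight.

Links leaving special atoms have total capacity at most $4\Lambda$. Consider a link $e=uv$ between two other atoms $Q\ni u$ and $Q'\ni v$ of $P$, with $\phi(Q)\le\phi(Q')$. It can be separated only if $Q\in\mathcal H'$. In that case, let $\eta_e$ be $\min\{\operatorname{gap}(e),t\}$ plus the sizes of those of $Q,Q'$ that belong to $\mathcal H'$.

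By (10), $\phi(Q')\le\phi(Q)+\operatorname{size}(Q)+\operatorname{gap}(e)$. So $\tau$ separates the link with probability at most $\eta_e/t$. The random partition matters only if both atoms are in $\mathcal H'$. Since

$$c(z_Q,z_{Q'})\le\operatorname{size}(Q)+\operatorname{gap}(e)+\operatorname{size}(Q'),$$

it separates the link with probability at most $2\beta\eta_e/t$.

Finally, (11) and the bound $\operatorname{cut}(Q)\le2\Lambda$ give $\sum_ea_e\eta_e\le12\Lambda t$. The expected capacity between classes is thus at most $4\Lambda+36\beta\Lambda\le40\beta\Lambda_0=1/24$. ∎

For $v\in\bar V$, let $\sigma_v\in[-\frac12,\frac12]$ differ from $\bar\zeta_v$ by an integer. Put $g(S)=\bar a(S,\bar V\setminus S)+\beta\,\bar o(S)$. Condition (3) says that $\|\sigma(S)\|\le g(S)$. Within a piece, we can now bound $\sigma(S)$ itself.

**Proposition 10** *If $S$ is contained in a piece, then $|\sigma(S)|\le g(S)+(g(S)-\frac14)^+$.*

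**Proof.** We use induction on $|S|$. For a single point, $|\sigma(S)|=\|\sigma(S)\|\le g(S)$.

Let $|S|\ge2$, and write $g=g(S)$. Give each $v\in S$ the weight $\bar a(v,\bar V\setminus S)+\beta\bar o_v$, or weight one if $g=0$. Give all other points weight zero. Proposition 9 partitions $S$ into proper subsets $S_i$. The numbers $g_i=g(S_i)$ satisfy

$$\sum_ig_i\le g+\tfrac1{12},\qquad g_i\le\tfrac g2+\tfrac1{24}\quad\text{if }|S_i|\ge2.$$

By induction,

$$|\sigma(S)|\le g+\tfrac1{12}+\chi,\qquad\text{where }\chi=\sum_{|S_i|\ge2}\left(g_i-\tfrac14\right)^+ .$$

If $g\le\frac13$, then $\chi=0$ and $|\sigma(S)|<\frac12$. Hence $|\sigma(S)|=\|\sigma(S)\|\le g$.

If $g>\frac13$, then $\chi$ is at most $0$, $\frac g2-\frac5{24}$ or $g-\frac5{12}$, according as it has zero, one or more positive terms. In each case $\chi\le g-\frac13$, so $|\sigma(S)|\le2g-\frac14$. ∎

**Proof of Proposition 6(ii).** For each piece $P$, choose $q_P\in Z$ nearest to some point of $P$. By Proposition 7(ii), $c(v,q_P)\le3R(v)$ for all $v\in P$.

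Give the links inside $P$ the capacities $2\bar a$. Join each $v\in P$ to an extra node, with capacity $2\bar a(v,\bar V\setminus P)+2\beta\bar o_v$. Proposition 10 gives $|\sigma(S)|\le2g(S)$ for all $S\subseteq P$. By the max-flow min-cut theorem, this network carries a flow with net outflow $\sigma_v$ at every $v\in P$. Placing the extra node at $q_P$, we gather $P$ at $q_P$ at cost at most

$$2\bar\ell(P)+6\sum_{v\in P}R(v)\big(\bar a(v,\bar V\setminus P)+\beta\bar o_v\big).$$

By (9) and $R\le2\Delta$, these costs sum to $O(\beta)\Psi(V)$.

The resulting vector is supported on $Z$. We gather it at one point of $Z$ along the tree of Proposition 7, with at most $1/2$ on each edge. This costs $O(\Psi(V)/\lambda)=O(\beta)\Psi(V)$. The last move, to $z$, costs at most $\Delta\|\zeta(V)\|\le\beta\Delta\,o(V)$. ∎

This completes the proof of Theorem 5.

## 5 Rounding the Plant Variables

We return to the loads $w$ and the capacities $a$ of Section 3.3. Cuts are now taken in $\mathcal N$. Until the last paragraph of this section, we assume that distinct plants are at positive distance. Put $\operatorname{idle}(S)=y(S)-w(S)$.

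### 5.1 Sets with little idle capacity

**Proposition 11** *If $\operatorname{idle}(P)\le\frac14$, there is $\zeta\in\mathbf R^P$ with $w\le\zeta\le y$ on $P$ and $\|\zeta(S)\|\le10\operatorname{cut}(S)$ for all $S\subseteq P$.*

**Proof.** For each $S\subseteq P$, we can choose an integer $n(S)$ with

$$w(S)-3\operatorname{cut}(S)\le n(S)\le y(S)+3\operatorname{cut}(S). \tag{12}$$

Indeed, if $[w(S),y(S)]$ contains no integer, the two factors of $h(S)$ sum to at least $\frac34$. By Proposition 3, the smaller is then at most $3\operatorname{cut}(S)$.

Call $S$ *thin* if $\operatorname{cut}(S)\le\frac1{28}$. Cuts satisfy

$$\operatorname{cut}(S\setminus T)+\operatorname{cut}(T\setminus S)\le\operatorname{cut}(S)+\operatorname{cut}(T). \tag{13}$$

By (12), $n(S)$ is within $\frac18+3\operatorname{cut}(S)$ of the additive function $\frac12(w(S)+y(S))$. Hence, for thin $S$ and $T$,

$$n(S)-n(T)=n(S\setminus T)-n(T\setminus S), \tag{14}$$

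because the two sides are integers that differ by at most $\frac12+\frac{12}{28}<1$.

We seek $\zeta$ in the box $[w,y]$ satisfying

$$n(S)-\zeta(S)\le10\operatorname{cut}(S),\qquad \zeta(T)-n(T)\le10\operatorname{cut}(T)\qquad\forall S,T\subseteq P.$$

Suppose that none exists. By Farkas' lemma, some nonnegative combination of these inequalities is violated throughout the box. Since the box is compact, the multipliers can be taken rational, and hence integer. Among such lists $S_1,\dots,S_p$ and $T_1,\dots,T_q$, choose one that minimizes $\sum|S_i|+\sum|T_j|$.

No thin $S_i$ meets a thin $T_j$. Otherwise, by (13) and (14), we could replace them by $S_i\setminus T_j$ and $T_j\setminus S_i$. Set $\zeta=y$ on the union of the thin $S_i$, and $\zeta=w$ elsewhere. By (12), the inequalities of the thin sets in the lists hold. Those of the other sets hold because $3\operatorname{cut}(S)+\frac14\le10\operatorname{cut}(S)$ when $S$ is not thin. This is a contradiction. ∎

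### 5.2 Sets with more idle capacity

Call $Q\subseteq\mathcal N$ *heavy* if $\operatorname{idle}(Q)\ge1$, and *light* otherwise. A heavy set has $h(Q)=0$. For a member $Q\ne\mathcal N$ of a laminar family containing $\mathcal N$, let $Q^+$ be the smallest member that properly contains it.

**Proposition 12** *There is a laminar family $\mathcal L$ containing $\mathcal N$, whose minimal members, called cells, partition $\mathcal N$, such that*

*(i) every cell is a single plant or has idle capacity at most $\frac14$;*

*(ii) $\sum_{P\text{ a cell}}\operatorname{diam}(P)\operatorname{cut}(P)=O(\beta)\,\ell(\mathcal N)$;*

*(iii) $\sum_{Q\in\mathcal L\setminus\{\mathcal N\},\ Q\text{ light}}\operatorname{diam}(Q^+)\operatorname{cut}(Q)=O(\beta)\,\ell(\mathcal N)$.*

The proof is a clustering argument, given in Appendix A.

### 5.3 Proof of Theorem 1

Let $P$ be a cell with at least two plants. Take $\zeta$ from Proposition 11 and choose $z_P\in P$. The capacities $10a$ and $o_j=10\,a(j,\mathcal N\setminus P)/\beta$ make $P$ a system. By Theorem 5, some flow $\xi^P$ gathers $P$ at $z_P$ at cost at most

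$$10\kappa\big(\beta\,\ell(P)+\operatorname{diam}(P)\operatorname{cut}(P)\big). \tag{15}$$

Put $b=y-\zeta\ge0$ on $P$. There are then integers $\mu_j$, and a number $\epsilon_P$ with $|\epsilon_P|=\|\zeta(P)\|\le10\operatorname{cut}(P)$, such that

$$y_j-b_j-\operatorname{out}_j(\xi^P)-\epsilon_P\,[j=z_P]=\mu_j\qquad\forall j\in P. \tag{16}$$

For every $Q\in\mathcal L$, introduce also $y_Q=y(Q)$. Add the equation stating that $y_Q$, less the variables of the children of $Q$, is zero. Here the children of a cell are its plants.

Regard all these equations as a linear system in $y_j$, $y_Q$, $b$, $\xi$ and $\epsilon$. Each column has at most one $+1$, at most one $-1$, and no other nonzero entry. So the matrix is totally unimodular, and the right-hand side is integer. Our solution is therefore the mean of a random integer solution $(Y,\hat b,\hat\xi,\hat\epsilon)$ in which every coordinate is rounded up or down.

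This gives (i) and (ii) of the theorem. It also gives $\mathbb E(w(Q)-Y(Q))^+=h(Q)$ for all $Q\in\mathcal L$. Since $h(\mathcal N)\le\operatorname{cut}(\mathcal N)=0$, we always have $Y(\mathcal N)\ge w(\mathcal N)$.

Let $T(Y)$ be the least cost of shipping the loads $w$ to plants with capacities $Y$. By transportation duality in a metric space,

$$T(Y)=\max\Big\{\sum_j\phi_j(w_j-Y_j):\ \phi\ge0\text{ Lipschitz}\Big\}.$$

For such a $\phi$, put $\phi_Q=\min_{j\in Q}\phi_j$. If $j$ lies in the cell $P$, then

$$\phi_j=(\phi_j-\phi_P)+\sum_{Q\in\mathcal L\setminus\{\mathcal N\},\ j\in Q}(\phi_Q-\phi_{Q^+})+\phi_{\mathcal N}.$$

We bound the contribution of each of the three terms, uniformly in $\phi$.

The last term contributes at most zero. The middle term contributes at most $\sum_Q\operatorname{diam}(Q^+)(w(Q)-Y(Q))^+$. Heavy sets add nothing to this sum, so its mean is $O(\beta)\ell(\mathcal N)$ by Propositions 3 and 12(iii).

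The first term vanishes on cells with one plant. On any other cell $P$, it is Lipschitz and lies between $0$ and $\operatorname{diam}P$. Subtracting the rounded version of (16) from (16), and using $\hat b\ge0$, we get

$$w-Y\ \le\ \zeta-Y\ \le\ \operatorname{out}(\xi^P-\hat\xi^P)+(\epsilon_P-\hat\epsilon_P)\mathbf 1_{z_P}\qquad\text{on }P.$$

So $P$ contributes at most

$$\sum_ec_e|\xi^P_e-\hat\xi^P_e|+\operatorname{diam}(P)\,|\epsilon_P-\hat\epsilon_P|.$$

Unbiased rounding of a number $t$ to a neighbouring integer changes it by at most $2|t|$ on average. By (15) and Proposition 12(ii), these contributions have total mean $O(\beta)\ell(\mathcal N)$. Hence

$$\mathbb E\,T(Y)=O(\beta)\,\ell(\mathcal N). \tag{17}$$

Send the demand first as $x$ prescribes, and then along an optimal shipment of $w$. This defines a feasible $(X,Y)$ with $C(X)\le C(x)+K\,T(Y)$. Now (2) and (17) give (iii).

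If plants share locations, add $\eta>0$ to the distance between any two distinct plants. The new space is $2\beta$-decomposable: use singletons when $t<2\eta$, and an old partition with bound $t/2$ otherwise. We obtain (17) with $\ell(\mathcal N)+\eta\sum_ea_e$ in place of $\ell(\mathcal N)$. There are finitely many vectors $Y$, so the distributions have a limit point as $\eta\to0$, and it has all the required properties. ∎

## 6 Is the Dependence on the Metric Necessary?

The following example adapts Li's expander construction to the cube.

**Proposition 13** *With a limit on the number of plants and no opening costs, the worst-case integrality gap of $\mathcal R$ is $\Theta(\sqrt m)$ in Euclidean $\mathbf R^m$, and $\Theta(\log N)$ over all metrics with $N$ plants.*

**Proof.** The upper bounds follow from Corollary 2.

For the lower bounds, let $m\ge6$ be even, and put $n=2^m$, $K=2n^2$ and $k=n+\sqrt n$. At each vertex of $\{0,1\}^m$, place a customer of demand $K+1$, a first plant with $y=1$, and a second plant with $y=1/\sqrt n$. Each customer takes $K-2$ units from its own first plant, $2/m$ units from the first plant at each neighbouring vertex, and one unit from its own second plant. This satisfies (1), uses $k$ plants and costs $2n$.

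To check (RC), identify $I$ with a set of vertices. Let $J^1$ and $J^2$ be the vertices whose first and second plants are in $J$. The right-hand side is

$$|I|\big(|I|+1-|J^1|-|J^2|/\sqrt n\big).$$

If $I\not\subseteq J^1$, the left-hand side is at least $K-2\ge n(n+1)$. If $I\subsetneq J^1$, the right-hand side is at most zero. Suppose then that $I=J^1$. If $|I|\le\sqrt n$, at least $|I|(m-\log_2|I|)\ge|I|m/2$ edges of the cube leave $I$ (Harper [1964]), so the left-hand side is at least $|I|$. If $|I|>\sqrt n$, it is at least $|I|-|J^2|\ge|I|(1-|J^2|/\sqrt n)$. Thus (RC) holds.

Now consider a feasible solution with at most $k$ plants. If some vertex has no open plant, the cost exceeds $K\ge nm$. Otherwise, the set $O$ of vertices with two open plants satisfies $1\le|O|\le\sqrt n$. Using distance to $O$ as a dual solution, we see that the cost is at least $\sum_vc(v,O)$.

At most $\sqrt n\,2^{0.29m}\le n/2$ vertices are within Hamming distance $m/20$ of $O$. The cost is therefore $\Omega(n\sqrt m)$ for Euclidean distances, and $\Omega(nm)=\Omega(n\log N)$ for Hamming distances. ∎

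## 7 Conclusion

With equal capacities and metric costs, a plant vector that satisfies the residual capacity inequalities can be realized exactly by a mixture of feasible solutions. On planar networks and in fixed dimension, this loses only a constant factor in transportation cost.

Our constant is far too large to predict computational performance, and its true value in the plane remains to be found. The atoms of Section 4.3 come from a global optimization problem, so the proof does not give a polynomial algorithm. We also do not know whether a family of metrics can have a bounded gap while its decomposition parameter is unbounded, or which inequalities would give Theorem 1 for unequal capacities.

## Appendix A

This appendix proves Proposition 12. If $\operatorname{idle}(\mathcal N)\le\frac14$, take $\mathcal L=\{\mathcal N\}$. Otherwise put

$$R(j)=\min\{t\ge0:\operatorname{idle}(B(j,t))>\tfrac14\}.$$

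This function is Lipschitz. Let the cells be the parts given by Proposition 4. Then (i) and (ii) hold.

For $t\in\{2^i:i\in\mathbf Z\}$, let $H_t$ be the graph that joins plants $j$ and $j'$ if they share a cell, or if both $c_{jj'}\le t$ and $\min\{R(j),R(j')\}\le t$. These graphs grow with $t$. Their components are the cells for small $t$, and $\mathcal N$ for large $t$.

*Claim 1: Let $W$ be a component of $H_t$ containing at least two cells. Then its cells have diameter at most $2t$, and for each $j\in W$ the set $W\cap B(j,40t)$ is heavy or equals $W$.*

*Proof of Claim 1:* Each cell of $W$ meets an edge of the second kind, and both ends of that edge have $R\le2t$. This bounds the diameter of the cell. It also shows that every plant of $W$ is within $3t$ of some $j'\in W$ with $R(j')\le t$. The ball $B(j',t)$ lies in $W$ and has idle capacity greater than $\frac14$.

Edges in $W$ have length at most $2t$. So if $W\not\subseteq B(j,40t)$, then $W$ has plants whose distances from $j$ lie in $[0,2t]$, $[11t,13t]$, $[22t,24t]$ and $[33t,35t]$. The four associated balls are disjoint and lie in $B(j,40t)$, which proves the claim.

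Let $\mathcal L_0$ be the laminar family of all cells and all light components. For light $Q\in\mathcal L_0$ with $Q\ne\mathcal N$, let $t_Q$ be the least $t$ at which the component containing $Q$ is larger than $Q$. We will arrange that

$$\operatorname{diam}(Q^+)\le280\,t_Q. \tag{18}$$

Claim 1 gives (18) when $Q$ is not maximal in $\mathcal L_0$. If $\mathcal N$ is light, we can therefore take $\mathcal L=\mathcal L_0$.

Suppose that $\mathcal N$ is heavy, and call the maximal members of $\mathcal L_0$ *blocks*. A heavy block is a single plant, and we give it $t_Q=0$. By Claim 1, applied at $t_Q$ or $t_Q/2$, every block has diameter at most $20t_Q$. Choose a plant in each block, and measure distances between blocks at these plants.

Every block $Q$ has a set $\Gamma(Q)$ of blocks whose union is heavy, and whose members $Q'$ lie within $60t_Q$ of $Q$ and have $t_{Q'}\le t_Q$. For heavy $Q$, take $\{Q\}$. For light $Q$, apply Claim 1 at its chosen plant to the heavy component of $H_{t_Q}$ containing it, and take the blocks that meet the resulting set.

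Scan the blocks by nondecreasing $t_Q$, and make $Q$ a *leader* unless an earlier leader lies within $120t_Q$. Then assign each block $Q$ to a nearest leader $L$ with $t_L\le t_Q$. This leader is within $120t_Q$.

*Claim 2: If $L$ is a leader, every block of $\Gamma(L)$ is assigned to $L$.*

*Proof of Claim 2:* Suppose that $Q\in\Gamma(L)$ is assigned to $L'\ne L$, so that $t_{L'}\le t_Q\le t_L$. If $t_Q=t_L$, then $L'$ is within $60t_L$ of $Q$, because $L$ was a candidate. Otherwise it is within $120t_Q\le60t_L$. Thus $L$ and $L'$ are within $120t_L$ of each other, and the later of the two could not have become a leader. This proves the claim.

For each leader $L$ and each $t\ge t_L$, let $U(L,t)$ be the union of the blocks $Q$ assigned to $L$ with $t_Q\le t$. This set is heavy by Claim 2, and has diameter at most $280t$. Let $\mathcal L$ consist of $\mathcal L_0$, these sets and $\mathcal N$. It is laminar. A light block $Q$ assigned to $L$ is properly contained in $U(L,t_Q)$, so (18) holds.

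It remains to sum the bounds (18). Suppose that $Q\in\mathcal L$ is light, $j\in Q$ and $j'\notin Q$. Then $j$ and $j'$ lie in different cells and are not adjacent in $H_{t_Q/2}$. Hence

$$t_Q<2\max\{c_{jj'},R(j),R(j')\}.$$

The light members containing $j$ have distinct values $t_Q$, all powers of two, and the same is true for $j'$. By Proposition 4,

$$\sum_{Q\text{ light},\ Q\ne\mathcal N}t_Q\operatorname{cut}(Q)\le8\sum_{jj'\text{ in different cells}}a_{jj'}\max\{c_{jj'},R(j),R(j')\}\le8(1+8\beta)\,\ell(\mathcal N).$$

Together with (18), this proves (iii). ∎
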